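# On Sketching Tensor Norms, With and Without Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear sketches compress a large input into a few linear measurements. We ask how many measurements are needed to approximate the spectral norm or the nuclear norm of an $n\times\cdots\times n$ tensor of fixed order $d\ge3$ within a factor $\alpha$. We consider three models. A multilinear sketch multiplies each mode of the tensor by a random matrix. A general linear sketch applies an arbitrary random linear map. An adaptive sketch chooses each measurement after seeing the previous answers. We show:

1. For both norms and every $1\le\alpha\le n^{(d-1)/2}$, general linear sketches need dimension $\Omega(n^d/\alpha^{2d/(d-1)})$.
2. A multilinear sketch matches this bound up to a constant factor.
3. For both norms and every constant $\alpha$, adaptive sketches need $\Omega(n^d)$ measurements, however many rounds they use.

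The third result separates tensors from matrices, whose spectral norm the power method approximates with $O(n\log n)$ measurements. The nuclear norm bounds follow from a reduction that turns the difficulty of seeing a rank-one tensor under Gaussian noise into the difficulty of seeing Gaussian noise under rank-one tensors.

## 1 Introduction

A linear sketch stores a few random linear measurements of its input. It can be updated when an entry changes, and sketches held by different machines can be added. Its dimension is therefore a basic measure of the cost of a problem on streaming or distributed data.

Li, Nguyễn and Woodruff [13] began the systematic study of this cost for matrix norms, and asked how far general sketches can improve on the bilinear sketches used in numerical linear algebra. This paper studies these questions for tensors $T\in(\mathbb R^n)^{\otimes d}$. The *spectral norm* and its dual, the *nuclear norm*, are
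$$\|T\|_\sigma=\max_{|x_1|=\dots=|x_d|=1}\langle T,x_1\otimes\cdots\otimes x_d\rangle,\qquad \|T\|_*=\min\Big\{\sum_i|R_i|:\ T=\sum_iR_i,\ \operatorname{rank}R_i=1\Big\},$$
where $|\cdot|$ is the Euclidean norm. The first is the objective in tensor PCA [16] and in polynomial optimization over the sphere. The second is a convex surrogate for tensor rank [5, 20]. For $d\ge3$ there is no singular value decomposition from which to read off either one.

**Sketching Model.** An algorithm *$\alpha$-approximates* a norm if, for every fixed $T$, its output lies in $[\|T\|,\alpha\|T\|]$ with probability at least $2/3$.

A *multilinear sketch* reads $(S_1\otimes\cdots\otimes S_d)T$ for random matrices $S_i$. A *general linear sketch* of dimension $k$ reads $\langle A_1,T\rangle,\dots,\langle A_k,T\rangle$ for random tensors $A_i$. An *adaptive sketch* may also let $A_i$ depend on the first $i-1$ answers. As in [13], measurements are exact real numbers and computation is free. All maps are Borel.

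**Previous Results.** For the spectral norm of a matrix, Andoni and Nguyễn [2] gave a bilinear sketch of dimension $O(n^2/\alpha^4)$. This was shown to be optimal among bilinear sketches in [13], and among general sketches by Li and Woodruff [14]. For the nuclear norm of a matrix, dimension $\tilde O(n^2/\alpha^4)$ suffices [15], and Yang [19] recently proved that $n^{2-o(1)}$ is necessary for constant $\alpha$.

Adaptive lower bounds for matrix problems include those of Simchowitz, El Alaoui and Recht [17] for matrix-vector products and of Kacham and Woodruff [8] for the number of rounds. Sketches for tensor decomposition, such as [18], have error proportional to $|T|$. Dudeja and Hsu [4] prove memory lower bounds for tensor PCA from independent samples, which is a different model. For the two tensor norms, we know of no earlier lower bound beyond those inherited from matrices.

**Our Results.** Table 1 summarizes Theorems 3.3, 4.1 and 5.2. The constants depend only on $d$, and there are no hidden logarithms in our bounds.

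| Norm and model | $d=2$ (earlier work) | $d\ge3$ (this paper) |
|---|---|---|
| Spectral, non-adaptive | $\Theta(n^2/\alpha^4)$ | $\Theta(n^d/\alpha^{2d/(d-1)})$ |
| Nuclear, non-adaptive | $\tilde O(n^2/\alpha^4)$; $n^{2-o(1)}$ for constant $\alpha$ | $\Theta(n^d/\alpha^{2d/(d-1)})$ |
| Spectral, adaptive, constant $\alpha>1$ | $O(n\log n)$ | $\Theta(n^d)$ |
| Nuclear, adaptive, constant $\alpha>1$ | | $\Theta(n^d)$ |

*Table 1: Number of measurements for an $\alpha$-approximation. The non-adaptive bounds hold for both multilinear and general sketches.*

The adaptive bound extends to $\Omega(n^d/\alpha^{4d/(d-2)})$ for $\alpha\le n^{1/24}$. We do not claim that this exponent of $\alpha$ is optimal. The bound also applies to finding top singular vectors. It implies that an algorithm using contractions $T(x_1,\dots,x_{d-1},\cdot)$ needs $\Omega(n^{d-1})$ of them for any constant approximation.

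Both lower bounds also hold for the cut norm $\|T\|_\square=\max_{x_i\in\{\pm1\}^n}\langle T,x_1\otimes\cdots\otimes x_d\rangle$. Our upper bound concerns dimension only. Its decoder evaluates a tensor norm, which is NP-hard in general [5, 6].

**Our Techniques for General Linear Sketches.** Let $G$ be a Gaussian tensor and $U$ a tensor product of Gaussian vectors. For the spectral norm we compare $G$ with $G+\sqrt s\,U$. This instance and the conditioned second moment method come from [13, 14], and this part is a direct extension of their work.

For the nuclear norm the roles are reversed, since $G$ is now the tensor of large norm that must be hidden. We show that the acceptance probability of a test on $G+\sqrt s\,U$ is very close to a polynomial in $s$ of constant degree. Its derivative at $0$ is then a finite difference. The derivative describes adding Gaussian noise, while the finite difference describes adding rank-one tensors. So, in the presence of some noise, rank-one tensors can imitate a doubling of its variance. We start from negligible noise and double it repeatedly.

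Cancelling low-order terms in this way is a form of moment matching, a classical device in estimation [12]. To avoid logarithmic losses we decompose the sketch of $U$ into a concentrated part and a few parts of lower order, in the spirit of Kane's structure theorem for Gaussian polynomials [9].

**Our Algorithm.** As in [2, 15], we multiply every mode by a Gaussian matrix. All modes but one cost a factor $\sqrt{n/m}$ when reduced to dimension $m$, and duality transfers the analysis between the two norms.

**Our Techniques for Adaptive Sketches.** As in [17], we discard the event that the queries become correlated with $U$. The second moment still contains a term that depends on the adaptively chosen subspace. We show that it can only increase if we supply the *unmeasured* part of the tensor, truncated to a suitable degree. After this completion the subspace cancels. What remains is the low-degree likelihood ratio of tensor PCA [10], which is bounded in our range of parameters because $d\ge3$. The same inequality, combined with Latała's bound on the type of chaos studied in [13], shows that the discarded event is rare.

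**Open Question 1:** Do adaptive sketches need $\Omega(n^d/\alpha^{2d/(d-1)})$ measurements when $\alpha$ is a small power of $n$?

**Open Question 2:** Do our bounds hold for the number of bits used by multi-pass streaming algorithms?

## 2 Preliminaries

**Notation.** Fix $d\ge3$ and write $\mathbb T=(\mathbb R^n)^{\otimes d}$. The letters $c,C$ denote positive constants that depend only on $d$, and "large" means larger than such a constant. We write $\|\xi\|_{L_j}=(\mathbb E|\xi|^j)^{1/j}$.

Let $G\in\mathbb T$ have i.i.d. $N(0,1)$ entries. Let $U=u_1\otimes\cdots\otimes u_d$ for independent $u_i\sim N(0,I_n)$, independent of $G$. We write $G',U'$ for independent copies. The tensor $U$ is symmetrically distributed and has identity covariance. Since $\langle u_1,u_1'\rangle$ is distributed as $|u_1|$ times an independent standard normal,
$$\|\langle U,U'\rangle\|_{L_j}\le(2jn)^{d/2}\qquad\text{for even }j\le n.\tag{2.1}$$

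**Tensor norms.** For a norm on $\mathbb T$, define
$$\kappa=\max\Big\{\frac{\mathbb E\|U\|}{\mathbb E\|G\|},\ \frac{\mathbb E\|G\|}{\mathbb E\|U\|}\Big\}.$$

**Lemma 2.1.** *Let $\Gamma\in(\mathbb R^m)^{\otimes d}$ be a centered Gaussian tensor such that $\langle\Gamma,x_1\otimes\cdots\otimes x_d\rangle$ has variance at most $b^2$ for all unit vectors $x_i$. Then $\mathbb E\|\Gamma\|_\sigma^2\le Cmb^2$.*

*Proof.* Restricting each $x_i$ to a $\frac1{2d}$-net of size at most $(1+4d)^m$ loses at most a factor $2$. What remains is the maximum of $e^{Cm}$ Gaussians. □

**Lemma 2.2.** *The spectral, nuclear and cut norms have $\kappa\ge cn^{(d-1)/2}$.*

*Proof.* We have $\|U\|_\sigma=\|U\|_*=|U|$, with mean $\Theta(n^{d/2})$. Lemma 2.1 gives $\mathbb E\|G\|_\sigma\le C\sqrt n$. From $|G|^2\le\|G\|_\sigma\|G\|_*$ and Cauchy–Schwarz we get $\mathbb E\|G\|_*\ge cn^{d-1/2}$. Finally, $\mathbb E\|U\|_\square=\Theta(n^d)$, while a union bound gives $\mathbb E\|G\|_\square\le Cn^{(d+1)/2}$. □

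**Gaussian polynomials.** We use the following standard results.

**Proposition 2.1.** (Hypercontractivity [7]) *A real polynomial $p$ of degree at most $b$ in standard Gaussians satisfies $\|p\|_{L_j}\le j^{b/2}\|p\|_{L_2}$ for $j\ge2$. Consequently $\Pr\{|p|>t\|p\|_{L_2}\}\le C_b\exp(-c_bt^{2/b})$.*

**Proposition 2.2.** (Carbery–Wright [3]) *There is $c_0>0$, depending only on $d$, with the following property. Every polynomial $p$ of degree at most $d$ in standard Gaussians, with values in a finite-dimensional normed space, satisfies $\|p\|\ge c_0(\mathbb E\|p\|^2)^{1/2}$ with probability at least $0.99$.*

**Proposition 2.3.** (Anderson [1]) *For every norm, $B\in\mathbb T$ and $r>0$, we have $\Pr\{\|G+B\|<r\}\le\Pr\{\|G\|<r\}$.*

**Latała's Moment Bound.** For a tensor $A$ of order $b$ and a partition $\mathcal P$ of $[b]$, let $\|A\|_{\mathcal P}$ be the maximum of $\langle A,\bigotimes_{S\in\mathcal P}x_S\rangle$ over Euclidean unit vectors $x_S\in(\mathbb R^n)^{\otimes S}$.

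**Theorem 2.1.** ([11]) *For independent standard Gaussian vectors $g_1,\dots,g_b$ and $j\ge2$,*
$$\|\langle A,g_1\otimes\cdots\otimes g_b\rangle\|_{L_j}\le C_b\sum_{\mathcal P}j^{|\mathcal P|/2}\|A\|_{\mathcal P}.$$

**Gaussian shifts.** For $f:\mathbb T\to[0,1]$, let $\phi(v)=\mathbb Ef(G+v)$. The Hermite expansion [7] gives tensors $\hat f_j$ with
$$\phi(v)=\sum_{j\ge0}\frac{\langle\hat f_j,v^{\otimes j}\rangle}{\sqrt{j!}},\qquad\sum_j|\hat f_j|^2\le1.\tag{2.2}$$
Applied to shifts of $f$, this shows that the $j$-th derivative of $\phi$ in a unit direction is at most $\sqrt{j!}$ in absolute value everywhere. Define
$$F_f(s)=\mathbb Ef(G+\sqrt s\,U),\qquad s\ge0.$$
Taylor's theorem, the symmetry and covariance of $U$, and $\mathbb E|U|^4\le(3n^2)^d$ give
$$F_f'(0)=\tfrac12\Delta\phi(0),\qquad|F_f(s)-F_f(0)-sF_f'(0)|\le Cn^{2d}s^2,\tag{2.3}$$
where $\Delta$ is the Laplacian.

## 3 Lower Bounds for General Linear Sketches

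### 3.1 Hiding a spike and hiding the noise

A *test class* $\mathcal F$ is a family of functions $\mathbb T\to[0,1]$ closed under $f\mapsto f(t\,\cdot+B)$ for $t>0$ and $B\in\mathbb T$. The functions of $k$ linear measurements form a test class, as do the functions of $k$ adaptive measurements. An algorithm *belongs to* $\mathcal F$ if, for every fixing of its randomness and every $r$, the indicator that its output exceeds $r$ is in $\mathcal F$.

Set $J=32d$. For $0<s\le1$, call $\mathcal F$ *$(s,\delta)$-flat* if for each $f\in\mathcal F$ there is a polynomial $Q$ of degree at most $J$ with
$$\sup_{[0,s]}|F_f-Q|\le\delta,\qquad|F_f'(0)-Q'(0)|\le\delta.$$

**Lemma 3.1.** *Suppose $\mathcal F$ is $(s,\delta)$-flat. There are random tensors $Z^+,Z^-$, independent of $G$, such that $\mathbb E\|Z^+\|\le Cs^{-1/2}\,\mathbb E\|U\|$ for every norm, and*
$$\big|\mathbb Ef(G+Z^+)-\mathbb Ef(\sqrt2\,G+Z^-)\big|\le C\delta/s\qquad\text{for all }f\in\mathcal F.$$

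*Proof.* Let $h=s/J$ and $r_i=\binom Ji/(ih)$ for $1\le i\le J$. If $\deg Q\le J$, the $J$-th finite difference of the polynomial $(Q(x)-Q(0))/x$ vanishes. This says that
$$Q'(0)=\sum_{i=1}^J(-1)^{i+1}r_i\big(Q(ih)-Q(0)\big).$$
By flatness, every $f\in\mathcal F$ therefore satisfies
$$\Big|F_f'(0)+\sum_{i=1}^J(-1)^ir_i\big(F_f(ih)-F_f(0)\big)\Big|\le C\delta/s.\tag{3.1}$$

Let $Z_t^+$ be the compound Poisson process which, for each odd $i$, makes jumps distributed as $\sqrt{ih}\,U$ at rate $r_i$. Let $Z_t^-$ be an independent process defined in the same way using even $i$. Put $Z^\pm=Z_1^\pm$. The triangle inequality gives
$$\mathbb E\|Z^+\|\le\sum_ir_i\sqrt{ih}\;\mathbb E\|U\|\le Cs^{-1/2}\,\mathbb E\|U\|.$$

Now let $B_t=\sqrt t\,G'+Z^+_{1-t}+Z^-_t$ for $0\le t\le1$. Since $\phi$ has bounded derivatives, the generators of the three independent processes give
$$\frac{d}{dt}\mathbb E\phi(B_t)=\mathbb E\Big[\tfrac12\Delta\phi(B_t)+\sum_{i=1}^J(-1)^ir_i\big(\phi(B_t+\sqrt{ih}\,U)-\phi(B_t)\big)\Big].$$
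Conditioned on $B_t$, the right side is the expression in (3.1) for the test $f(\cdot+B_t)$. It remains to integrate over $t$. The endpoints are $\mathbb E\phi(B_0)=\mathbb Ef(G+Z^+)$ and $\mathbb E\phi(B_1)=\mathbb Ef(\sqrt2\,G+Z^-)$. □

**Theorem 3.1.** *Suppose an algorithm belonging to $\mathcal F$ $\alpha$-approximates a norm on $\mathbb T$, and let $0<s\le1$.*

1. *If $|F_f(s)-F_f(0)|\le0.1$ for all $f\in\mathcal F$, then $\alpha\ge c\sqrt s\;\mathbb E\|U\|/\mathbb E\|G\|$.*
2. *Let $N=\lceil2\log_2(200\alpha/c_0)\rceil$. Suppose $\mathcal F$ is $(s_l,\delta_l)$-flat for $l=1,\dots,N$, where $s_l\ge2^{-l/2}s$ and $\sum_l\delta_l/s_l$ is at most a sufficiently small constant. Then $\alpha\ge c\sqrt s\;\mathbb E\|G\|/\mathbb E\|U\|$.*

*Proof.* Consider two random tensors on which the means of every $f\in\mathcal F$ differ by at most $0.1$. Suppose the first has norm at most $r$ and the second has norm at least $r'$, each with probability at least $0.98$. Then $r'\le\alpha r$. Otherwise the probabilities that the output exceeds $\alpha r$ would differ by more than $1/4$, and this would remain true for some fixing of the randomness.

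For the first part, apply this to $G$ and $G+\sqrt s\,U$. By Markov's inequality and Proposition 2.2 we may take $r=100\,\mathbb E\|G\|$ and $r'=c_0\sqrt s\,\mathbb E\|U\|-r$.

For the second part, take independent pairs $Z_l^\pm$ from Lemma 3.1 with parameters $(s_l,\delta_l)$. For $0\le l\le N$ set
$$H_l=2^{-l/2}G+\sum_{1\le j\le l}2^{-j/2}Z_j^++\sum_{l<j\le N}2^{-j/2}Z_j^-.$$
Up to a common independent shift, $H_l$ is $2^{-l/2}(G+Z_l^+)$ and $H_{l-1}$ is $2^{-l/2}(\sqrt2\,G+Z_l^-)$. Hence for all $f\in\mathcal F$,
$$|\mathbb Ef(H_N)-\mathbb Ef(H_0)|\le C\sum_l\delta_l/s_l\le0.1.$$

The tensor $H_0$ is $G$ plus an independent shift. By Propositions 2.2 and 2.3, $\|H_0\|\ge c_0\mathbb E\|G\|$ with probability at least $0.99$. On the other hand,
$$\mathbb E\|H_N\|\le2^{-N/2}\mathbb E\|G\|+C\sum_l2^{-l/4}s^{-1/2}\mathbb E\|U\|\le\frac{c_0}{200\alpha}\mathbb E\|G\|+Cs^{-1/2}\mathbb E\|U\|.$$
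The first paragraph gives $c_0\mathbb E\|G\|\le100\alpha\,\mathbb E\|H_N\|$, and the claim follows. □

### 3.2 General linear sketches are flat

The proof of the next lemma is postponed to Appendix A.

**Lemma 3.2.** *Let $K$ be large and let $P$ be an orthogonal projection on $\mathbb T$ of rank at most $K$. Put $X=PU$ and $X'=PU'$. There is an event $\mathcal E$, determined by $u_1,\dots,u_d$ and invariant under $u_1\mapsto-u_1$, such that $\Pr(\mathcal E^c)\le K^{-10}$, $X$ is bounded on $\mathcal E$, and*
$$\|\langle X,X'\rangle\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\|_{L_j}\le6jK^{1-1/d}\qquad\text{for all }j\ge2.$$
*Here $\mathcal E'$ is the same event for $U'$.*

**Theorem 3.2.** *Let $K$ be large and $s=K^{1/d-1}/100$. The class of functions of at most $K$ linear measurements is $(s,K^{-2})$-flat, and its members satisfy $|F_f(s)-F_f(0)|\le0.1$.*

*Proof.* Write $f(T)=f(PT)$ for a projection $P$ of rank at most $K$, so that $F_f(t)=\mathbb E\phi(\sqrt t\,X)$. The contribution of $\mathcal E^c$ to this mean lies in $[0,K^{-10}]$. By (2.2), the contribution of $\mathcal E$ is
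$$\sum_{j\ge0}b_jt^{j/2},\qquad b_j=\frac{\langle\hat f_j,\mathbb E[X^{\otimes j}\mathbf 1_{\mathcal E}]\rangle}{\sqrt{j!}}.$$
By symmetry $b_j=0$ for odd $j$. Also $b_j^2\le\mathbb E[\langle X,X'\rangle^j\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}]/j!$.

Besides Lemma 3.2, we have $\|\langle X,X'\rangle\|_{L_j}\le j^d\sqrt K$ by Proposition 2.1. Using $j!\ge(j/e)^j$ and $d\ge3$, we obtain for $j\ge2$ that
$$|b_j|s^{j/2}\le\big(\min\{1/4,\ j^{d-1}K^{-1/6}\}\big)^{j/2}.$$
This is at most $K^{-j/14}$ for $j\le\log^2K$, and at most $2^{-j}$ always. The terms with $j\ge2$ thus sum to $O(K^{-1/7})$, which proves the second claim. The terms with $j>2J$ sum to at most $K^{-3}$.

Take $Q(t)=\sum_{i=0}^Jb_{2i}t^i$. Then $|F_f-Q|\le K^{-3}+K^{-10}$ on $[0,s]$. Since $F_f'(0)=\langle\hat f_2,\mathbb EX^{\otimes2}\rangle/\sqrt2$, we also have
$$|F_f'(0)-Q'(0)|\le\mathbb E[|X|^2\mathbf 1_{\mathcal E^c}]\le CK\cdot K^{-5}.\qquad\square$$

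**Theorem 3.3.** *A general linear sketch that $\alpha$-approximates a norm on $\mathbb T$ has dimension $k\ge c(\kappa/\alpha)^{2d/(d-1)}$. For the spectral, nuclear and cut norms, $k=\Omega(n^d/\alpha^{2d/(d-1)})$.*

*Proof.* Clearly $k\ge1$. Let $K=Ck$ with $C$ large, and let $s=K^{1/d-1}/100$. Apply Theorem 3.2 with $K$ and with each $K_l=2^{l/2}K$. The resulting parameters satisfy $s_l\ge2^{-l/2}s$ and
$$\sum_l\delta_l/s_l\le100\sum_lK_l^{-1}\le250/K.$$
Both parts of Theorem 3.1 apply, so $\alpha\ge c\kappa K^{-(d-1)/(2d)}$. Rearrange and use Lemma 2.2. □

## 4 Multilinear Sketch Algorithms

**Algorithm 1.** Given $m\le n$, draw independent $m\times n$ matrices $S_1,\dots,S_d$ with i.i.d. $N(0,1)$ entries. Maintain $\mathcal ST=(S_1\otimes\cdots\otimes S_d)T$. Return a fixed multiple of $\|\mathcal ST\|_\sigma$, or of $\|\mathcal ST\|_*$ for the nuclear norm.

**Theorem 4.1.** *Algorithm 1 approximates both norms within a factor $C(n/m)^{(d-1)/2}$. Hence, for $1\le\alpha\le n^{(d-1)/2}$, both have $\alpha$-approximating multilinear sketches of dimension $O(n^d/\alpha^{2d/(d-1)})$.*

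*Proof.* Define the seminorms $\nu_\sigma(T)=(\mathbb E\|\mathcal ST\|_\sigma^2)^{1/2}$ and $\nu_*(T)=(\mathbb E\|\mathcal ST\|_*^2)^{1/2}$. A rank-one tensor $R$ has $\nu_*(R)=m^{d/2}|R|$, so
$$\nu_*(T)\le m^{d/2}\|T\|_*.\tag{4.1}$$

Conditioned on $S_1,\dots,S_{d-1}$, the tensor $\mathcal ST$ is Gaussian and satisfies the hypothesis of Lemma 2.1 with $b=\|T\|_\sigma\prod_{i<d}\|S_i\|_{\rm op}$. Since $\mathbb E\|S_i\|_{\rm op}^2\le Cn$,
$$\nu_\sigma(T)\le\gamma\,m^{d/2}\|T\|_\sigma,\qquad\gamma=C(n/m)^{(d-1)/2}.\tag{4.2}$$

For all tensors $T$ and $Z$,
$$m^d\langle T,Z\rangle=\mathbb E\langle\mathcal ST,\mathcal SZ\rangle\le\nu_\sigma(T)\,\nu_*(Z).$$
By duality, (4.1) now gives $\nu_\sigma(T)\ge m^{d/2}\|T\|_\sigma$, and (4.2) gives $\nu_*(Z)\ge\gamma^{-1}m^{d/2}\|Z\|_*$.

By Proposition 2.2 and Markov's inequality, each norm of $\mathcal ST$ is within a constant factor of the corresponding $\nu(T)$ with probability at least $0.98$. This proves the first claim. For the second, take $m=\lceil Cn/\alpha^{2/(d-1)}\rceil$, or store $T$ itself if this exceeds $n$. □

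## 5 Lower Bounds for Adaptive Sketches

Let $n$ be large and $1\le a\le n^{1/10}$. Set
$$s_0=an^{1-d},\quad\eta=c_1a^{-d/(d-2)},\quad\ell=\lfloor\eta^2n\rfloor,\quad\tau=C_1\eta n^d,\quad q=s_0\tau,\quad D=\lceil20q\rceil.$$
The constant $C_1\ge1$ is fixed in Lemma 5.2 and does not depend on $c_1$. We then choose $c_1$ sufficiently small. With these choices,
$$n^{1/3}\le\ell\le q\le D\le21C_1c_1a^{-2/(d-2)}n\le n/4.$$

Put $\zeta=s_0|\langle U,U'\rangle|$. By (2.1) and the choice of $c_1$,
$$\|\zeta\|_{L_{2j}}\le2^da\,j\,(j/n)^{(d-2)/2}\le j/20\qquad\text{for }1\le j\le D.\tag{5.1}$$
This is the step that fails for matrices. Writing $e_D(z)=\sum_{j=0}^Dz^j/j!$, we deduce that
$$\|e_D(\zeta)\|_{L_2}\le\sum_{j\ge0}(e/20)^j\le2.\tag{5.2}$$

Consider a deterministic algorithm with $k\le\eta^2n^d$ adaptive queries $A_1,\dots,A_k$. By Gram–Schmidt we may assume that they are orthonormal. Let $y_1,\dots,y_k$ be the answers, and let $P_i$ project onto the span of $A_1,\dots,A_i$. Note that $P_{i+1}$ is determined by $y_1,\dots,y_i$.

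Write $\mathbb E_v$ for expectation over the answers on input $G+v$. Given the earlier answers, $y_j$ has distribution $N(\langle A_j,v\rangle,1)$. The likelihood ratio of the first $i$ answers against the input $G$ is therefore
$$\Lambda_i(v)=\exp\Big(\sum_{j\le i}y_j\langle A_j,v\rangle-\tfrac12|P_iv|^2\Big).$$
It satisfies
$$\Lambda_i(v)\Lambda_i(v')=\Lambda_i(v+v')\,e^{\langle P_iv,v'\rangle}.\tag{5.3}$$

### 5.1 Completing the measurements

Fix $0\le i\le k$, an integer $p\ge0$, and a signed measure $w$ on $[0,s_0]$ of total variation at most $1$. Let $\chi=\mathbf 1\{|P_iU|^2\le\tau\}$ and define
$$M=\int\mathbb E_U\big[\chi\,\Lambda_i(\sqrt s\,U)\,U^{\otimes p}\big]\,dw(s).\tag{5.4}$$
This is a tensor-valued function of the first $i$ answers. Below, $v=\sqrt s\,U$, $v'=\sqrt{s'}\,U'$, $z=\langle v,v'\rangle$ and $\chi'=\mathbf 1\{|P_iU'|^2\le\tau\}$.

**Lemma 5.1.**
$$\mathbb E_0|M|^2\le\iint\mathbb E_{U,U'}\Big[\langle U,U'\rangle^p\,e_D(z)\,\mathbb E_{v+v'}[\chi\chi']\Big]dw(s)\,dw(s')+e^{-D}\,\|\langle U,U'\rangle^p\|_{L_2}.$$

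*Proof.* Let $x=\langle P_iv,v'\rangle$. For fixed answers, $|M|^2$ is the $j=0$ term of the following sum of squares:
$$\begin{aligned}&\sum_{j=0}^D\frac1{j!}\Big|\int\mathbb E_U\Big[\chi\Lambda_i(v)\,U^{\otimes p}\otimes\big((I-P_i)v\big)^{\otimes j}\Big]dw(s)\Big|^2\\&\qquad=\iint\mathbb E_{U,U'}\big[\chi\chi'\,\Lambda_i(v)\Lambda_i(v')\,\langle U,U'\rangle^p\,e_D(z-x)\big]dw(s)\,dw(s').\end{aligned}$$
Take $\mathbb E_0$ and use (5.3) to change the measure:
$$\mathbb E_0|M|^2\le\iint\mathbb E_{U,U'}\Big[\langle U,U'\rangle^p\;\mathbb E_{v+v'}\big[\chi\chi'\,e^xe_D(z-x)\big]\Big]dw(s)\,dw(s').$$

When $\chi\chi'=1$ we have $|x|\le q$, and always $|z|\le\zeta$. The derivative of $e^xe_D(z-x)$ with respect to $x$ is $e^x(z-x)^D/D!$. Hence
$$|e^xe_D(z-x)-e_D(z)|\le qe^q(\zeta+q)^D/D!.$$
By (5.1) and $q\le D/20$, the right side has $L_2$ norm at most $e^{D/10}(e/10)^D\le e^{-D}$. Cauchy–Schwarz finishes the proof. □

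### 5.2 The queries do not find the spike

**Lemma 5.2.** *For every $s\le s_0$ and every algorithm as above, run on the input $G+\sqrt s\,U$,*
$$\Pr\{|P_kU|^2>\tau\}\le\beta:=2n^de^{-\ell}.$$

*Proof.* First let $P$ be a fixed orthogonal projection of rank at most $k$, viewed as a tensor of order $2d$. For a partition $\mathcal P$ of $[2d]$ into $b$ blocks,
$$\|P\|_{\mathcal P}\le\min\{\sqrt k,\ n^{(2d-b)/2}\}.$$
The first bound is the Frobenius norm. For the second, note that $P$ has tensor spectral norm at most $1$. Splitting a Euclidean unit tensor of order $r$ into its fibers shows that its nuclear norm is at most $n^{(r-1)/2}$, and we apply this to each block.

Use the first bound for $b\le d$ and the second for $b>d$. Theorem 2.1 gives
$$\|\langle PU,U'\rangle\|_{L_{2\ell}}\le C\big(\ell^{d/2}\sqrt k+(\ell n)^{d/2}\sqrt{\ell/n}\big)\le C\eta(\ell n)^{d/2}.$$

The polynomial $\langle PU,U'\rangle^\ell$ is homogeneous of degree $\ell$ in each of $2d$ Gaussian vectors. Let $\Sigma(P)$ be its coefficient tensor, symmetrized within each of these $2d$ groups of $\ell$ indices. The top-degree Hermite component of the polynomial has $L_2$ norm $(\ell!)^d|\Sigma(P)|$, and this is at most the $L_2$ norm of the whole polynomial. Therefore
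$$|\Sigma(P)|\le\big(C\eta(n/\ell)^{d/2}\big)^\ell.\tag{5.5}$$
Setting $U'=U$ shows that $|PU|^{2\ell}=\langle\Sigma(P),U^{\otimes2\ell}\rangle$, with the indices suitably ordered.

Now fix $0\le i<k$. In (5.4) take $p=2\ell$ and let $w$ be the point mass at $s$. Lemma 5.1, (5.2) and (2.1) give $\mathbb E_0|M|^2\le3(8\ell n)^{d\ell}$. Since $P_{i+1}$ depends only on the first $i$ answers,
$$\begin{aligned}\Pr\{|P_iU|^2\le\tau<|P_{i+1}U|^2\}&\le\tau^{-\ell}\,\mathbb E_0\mathbb E_U\big[\chi\Lambda_i(v)|P_{i+1}U|^{2\ell}\big]\\&=\tau^{-\ell}\,\mathbb E_0\langle\Sigma(P_{i+1}),M\rangle\\&\le2\,(C\eta n^d/\tau)^\ell,\end{aligned}$$
where the last step uses (5.5). The constant $C$ here depends on neither $C_1$ nor $c_1$. Choose $C_1\ge eC$ and sum over $i$. □

### 5.3 Adaptive sketches are flat

**Theorem 5.1.** *The class of functions of at most $\eta^2n^d$ adaptive measurements is $(s_0,n^{-2d})$-flat, and its members satisfy $|F_f(s_0)-F_f(0)|\le0.1$.*

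*Proof.* Let $r\in\{0,J\}$. Let $w$ have total variation at most $1$ and annihilate all polynomials of degree at most $r$. Take $i=k$ and $p=0$ in (5.4). By Lemma 5.2,
$$\Big|\int F_f\,dw\Big|\le|\mathbb E_0[fM]|+\beta\le(\mathbb E_0M^2)^{1/2}+\beta.\tag{5.6}$$

For fixed $v'$, running the algorithm on $T+v'$ is another algorithm with $k$ queries to $T$. We may thus apply Lemma 5.2 to $U$ with $U'$ fixed, and then with the roles exchanged. This gives $\mathbb E_{U,U'}\mathbb E_{v+v'}[1-\chi\chi']\le2\beta$.

By (5.2) and Cauchy–Schwarz, replacing $\mathbb E_{v+v'}[\chi\chi']$ by $1$ in Lemma 5.1 costs at most $2\sqrt{2\beta}$. The odd moments of $\langle U,U'\rangle$ vanish, so
$$\mathbb E_0M^2\le\sum_{0\le j\le D/2}\frac{\mathbb E\langle U,U'\rangle^{2j}}{(2j)!}\Big(\int s^j\,dw(s)\Big)^2+2\sqrt{2\beta}+e^{-D}.$$

The terms with $j\le r$ vanish. Each remaining term is at most $(e\|\zeta\|_{L_{2j}}/(2j))^{2j}$. By (5.1) and $a\le n^{1/10}$, this is at most $n^{-2j/3}$ for $j\le\log^2n$, and at most $2^{-j}$ always. Both $\beta$ and $e^{-D}$ decay faster than any power of $n$. Hence (5.6) gives
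$$\Big|\int F_f\,dw\Big|\le n^{-(r+1)/4}.$$

For $r=0$, this yields $|F_f(s_0)-F_f(0)|\le2n^{-1/4}\le0.1$. For $r=J$, the Hahn–Banach theorem in $C[0,s_0]$ yields a polynomial $Q$ of degree at most $J$ with $\sup_{[0,s_0]}|F_f-Q|\le n^{-8d}$.

It remains to compare derivatives. Since $|Q|\le2$ on $[0,s_0]$ and $J$ is a constant, $|Q''|\le Cs_0^{-2}\le Cn^{2d}$ there. Compare the difference quotients of $F_f$ and $Q$ between $0$ and $t=n^{-5d}$, using (2.3):
$$|F_f'(0)-Q'(0)|\le2n^{-8d}/t+Cn^{2d}t\le n^{-2d}.\qquad\square$$

**Theorem 5.2.** *Let $1\le\alpha\le n^{1/24}$. An adaptive sketch that $\alpha$-approximates the spectral, nuclear or cut norm uses $\Omega(n^d/\alpha^{4d/(d-2)})$ measurements.*

*Proof.* We may assume that $n$ is large. Take $a=C_2\alpha^2$ for a large constant $C_2$, so that $a\le n^{1/10}$. Suppose the algorithm uses at most $\eta^2n^d$ measurements.

By Theorem 5.1, we may apply Theorem 3.1 with $s=s_l=s_0$ and $\delta_l=n^{-2d}$, since $\sum_l\delta_l/s_l\le Nn^{-d}$ and $N=O(\log n)$. Together with Lemma 2.2, this gives
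$$\alpha\ge c\sqrt{s_0}\,\kappa\ge c\sqrt a=c\sqrt{C_2}\,\alpha,$$
where $c$ does not depend on $C_2$. This is a contradiction for large $C_2$. So the algorithm uses more than $\eta^2n^d=\Omega(n^d/\alpha^{4d/(d-2)})$ measurements. □

**Corollary 5.1.** *For large $n$, the same lower bound holds for finding, with probability at least $2/3$, unit vectors with $\langle T,x_1\otimes\cdots\otimes x_d\rangle\ge\|T\|_\sigma/\alpha$.*

*Proof.* One more measurement gives this inner product, and $\alpha$ times its value is an $\alpha$-approximation of $\|T\|_\sigma$. □

## Appendix

### A Proof of Lemma 3.2

Put $h=K^{1/(3d^2)}$. For $S\subseteq[d]$, write $U_S=\bigotimes_{i\in S}u_i$. Call a projection on $\mathbb T$ *elementary* if it equals $\psi\psi^T\otimes I$, where $S\ne\emptyset$, the vector $\psi\in(\mathbb R^n)^{\otimes S}$ has unit length, and $I$ acts on the remaining modes.

**Decomposition.** Start with $H=0$, and maintain $R=(I+H)^{-1}$ and $B=PR$. While some elementary projection $\Pi$ has $\|B\Pi\|_F^2>K/h$, add $\Pi$ to $H$. Since $0\prec R\preceq I$, the Woodbury identity gives
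$$(I+H+\Pi)^{-1}=R-R\Pi(I+\Pi R\Pi)^{-1}\Pi R\preceq R-\tfrac12R\Pi R.$$
Each step therefore decreases $\operatorname{tr}(PR)\in[0,K]$ by more than $K/(2h)$. The process stops with $H=\Pi_1+\dots+\Pi_r$ for some $r\le2h$.

The final $B$ satisfies $\|B\|_{\rm op}\le1$, $\|B\|_F^2\le K$ and $P=B+BH$. If $\Pi_t$ is given by $(S_t,\psi_t)$, then
$$X=X_0+\sum_{t=1}^r\xi_tV_t,\qquad X_0=BU,\quad\xi_t=\langle\psi_t,U_{S_t}\rangle,\quad V_t=B(\psi_t\otimes U_{S_t^c}).$$

**The event.** Let $W_S$ be the partial trace of $B^TB$ over the modes outside $S$. It is positive semidefinite with trace at most $K$. For $S\ne\emptyset$, the stopping condition says that $\|W_S\|_{\rm op}\le K/h$, so $\|W_S\|_F^2\le K^2/h$. We have the orthogonal decomposition
$$|X_0|^2=\|B\|_F^2+\sum_{S\ne\emptyset}\Big\langle W_S,\bigotimes_{i\in S}(u_iu_i^T-I)\Big\rangle.$$
The covariance operator of $u_iu_i^T-I$ has norm $2$. Hence $\operatorname{Var}(|X_0|^2)\le3^dK^2/h$.

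Let $\mathcal E$ be the event that
$$|X_0|^2\le2K,\qquad|X|^2\le hK,\qquad\xi_t^2\le h\ \text{ and }\ |V_t|^2\le hK\ \text{ for all }t.$$
It is invariant under $u_1\mapsto-u_1$. We have $\mathbb E|X|^2\le K$, $\mathbb E|V_t|^2\le K$ and $\mathbb E\xi_t^2=1$. By Proposition 2.1, each of the at most $4h+2$ conditions fails with probability at most $C\exp(-ch^{1/(2d)})$. Thus $\Pr(\mathcal E^c)\le K^{-10}$ for large $K$.

**The moments.** With primes denoting the corresponding functions of $U'$,
$$\langle X,X'\rangle=\langle X_0,X_0'\rangle+\sum_t\xi_t'\langle X,V_t'\rangle+\sum_t\xi_t\langle V_t,X_0'\rangle.$$
We bound the $L_j$ norm of each term on $\mathcal E\cap\mathcal E'$. For $b\ge2$ and $N>0$, a weighted geometric mean gives
$$\min\{N,\ j^{b/2}\sqrt N\}\le jN^{1-1/b}.\tag{A.1}$$

The first term is at most $2K$ in absolute value. For a fixed outcome in $\mathcal E$, it is a polynomial of degree $d$ in $u_1',\dots,u_d'$ with $L_2$ norm $|B^TX_0|\le\sqrt{2K}$. By Proposition 2.1 and (A.1), it contributes at most $j(2K)^{1-1/d}$.

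Similarly, $|\langle X,V_t'\rangle|\le hK$. For a fixed outcome in $\mathcal E$, this inner product is a polynomial of degree at most $d-1$ with $L_2$ norm at most $\sqrt{hK}$. Since $d-1\ge2$, each term of the first sum contributes at most $\sqrt h\,j\,(hK)^{1-1/(d-1)}$. The same holds for the second sum, with the roles of $U$ and $U'$ exchanged.

Altogether the $L_j$ norm is at most
$$2jK^{1-1/d}+4jh^{5/2}K^{1-1/(d-1)}\le6jK^{1-1/d},$$
because $h^{5/2}\le K^{1/(d(d-1))}$. □
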